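# How Far Do Actual Opinions Lag Behind Expected Ones in Weakly Coupled Communities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the expected states of a gossip model describe its actual states. Contacts leaving a community are assumed to be rarer than internal ones by a factor $\varepsilon\to0$, which is at least of the order of an agent's interaction probability per step. On every such network, the mean absolute error of the expected states is at least twice the displacement of the expected community average over the last $\log_2(1/\varepsilon)$ rounds, up to $o(\varepsilon\log(1/\varepsilon))$. We then consider two equal communities of size $\omega(\varepsilon^{-2})$ that are complete graphs or sufficiently good expanders, after a burn-in of order $\log(1/\varepsilon)$ rounds. There, almost every agent holds the expected opinion of $\log_2(1/\varepsilon)$ rounds earlier, within any tolerance $\omega(\varepsilon)$, and the lower bound is attained when no agent is stubborn. We also find the limiting shapes of the clusters, which involve the St. Petersburg laws. In an example, almost all regular agents have the sign opposite to that of their expected states for a diverging number of rounds.

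## I. Introduction

The expected states of a gossip model obey a linear recursion, so their transient behavior can often be computed exactly. An observer, however, sees a single realization. Xing and Johansson [1] determined the signs and values of the expected states of two communities during an early time interval. Based on simulations, they suggested that their conclusions may also hold for the actual states. This paper determines how precise such a transfer can be when the communities are weakly coupled.

Throughout, $\varepsilon$ is the ratio of external to internal contact rates. A *round* is the time in which an agent has about one internal interaction.

### A. Related Work

Convergence of gossip averaging is studied in [2], and persistent fluctuations caused by stubborn agents in [3]. The closest result on transient actual states is [4], where second moments are used to show that most agents are near the expected average of their community. When the initial averages are separated, Theorem 1(i) of [4] requires a tolerance at least of order $\sqrt\varepsilon$. Second moments also underlie the community detection results of [5], [6]. These works do not give the order of the typical error or its direction.

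Chatterjee, Diaconis, Sly and Zhang [7] located the mixing time of repeated averaging on the complete graph by counting how often a unit of mass is halved. An entropy lower bound for general graphs is given in [8]. Our lower bound borrows this idea of tracking the sizes of pieces of mass.

For a one-dimensional inelastic gas with the same averaging rule, Ben-Naim and Machta [9] found stationary Cauchy solutions of the kinetic equation and observed them in simulations with rare energy injections. Their scaling argument anticipates the cluster width $\varepsilon$ and the tail index one found here. It does not address the logarithmic shift or finite networks. Comparing characteristic functions in a weighted norm, as we do, is a standard technique for such equations [10].

The St. Petersburg laws are due to Martin-Löf [11] and Csörgő and Dodunekova [12]. Related periodic limits arise for random cuttings of binary trees [13]. The distinction between lattice and nonlattice weights is familiar from the smoothing transformation [14].

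### B. Contribution

We describe the results for the averaging weight $1/2$ used in [1]. The theorems also cover smaller fixed weights.

First, we prove a lower bound for every weakly coupled network (Assumption 1), whatever the edges inside the communities. If the expected average of a community moves at speed of order $\varepsilon$ per round, then the expected states have mean absolute error $\Omega(\varepsilon\log(1/\varepsilon))$, with an explicit constant (Theorem 1).

Second, we treat two large, well-connected communities (Assumption 2) after a logarithmic burn-in. This setting includes the polylogarithmic weights of [1] and graphs sampled from the corresponding block models. Almost all agents lag behind the expected trajectory by $\log_2(1/\varepsilon)$ rounds (Theorem 2). The tolerance $\sqrt\varepsilon$ of [4] thus improves to $\varepsilon\log(1/\varepsilon)$, which is optimal when the average moves at speed of order $\varepsilon$. Any tolerance $\omega(\varepsilon)$ suffices once the lag is accounted for. Without stubborn agents, the constant in Theorem 1 is attained.

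Third, in the same setting we find the shape of a cluster (Theorem 3). It depends on the fractional part of $\log_2(1/\varepsilon)$, so there is no single limit law. Finally, Example 3 shows that the sign of the expected state can be wrong for almost every regular agent.

### C. Outline

Section II describes the model, Section III states the results, and Section IV proves them.

**Notation.** Limits are taken as the network size $n\to\infty$, and all parameters except the averaging weight may depend on $n$. Constants in $O(\cdot)$ depend only on that weight and on the constant in Assumption 1. We write $\mathrm i$ for the imaginary unit, $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for an indicator, and $\Pi$ for the orthogonal projection that subtracts from a vector its average. A property holds for *almost all* agents of a set $\mathcal C$ if the expected number of exceptions is $o(|\mathcal C|)$.

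## II. Problem Formulation

Consider an undirected graph on $n$ agents, without self-loops, with edge weights $a_{jk}\ge0$ of total sum $\alpha$. Put $w_{jk}=a_{jk}/\alpha$. Each agent is either regular or stubborn.

Fix $q\in(0,1/2]$ and let $p=1-q$. At each step an edge $\{j,k\}$ is drawn with probability $w_{jk}$, independently of the past. If $j$ is regular, its state becomes $pX_j+qX_k$, and likewise for $k$. All other states are unchanged. Thus
$$X(s+1)=V(s)X(s)$$
with i.i.d. stochastic matrices $V(s)$. The vector $X(0)\in[-1,1]^n$ is deterministic, and $x(s):=\mathbb EX(s)$.

**Assumption 1 (weak coupling).** The regular agents are partitioned into communities. There are positive $\rho,\varepsilon$, with $\varepsilon\to0$ and $\rho=O(\varepsilon)$, such that for every community $\mathcal C$ and every $j\in\mathcal C$,
$$\sum_{k\in\mathcal C}w_{jk}\le\rho,\qquad \sum_{k\notin\mathcal C}w_{jk}\le\rho\varepsilon .$$

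The second sum includes the stubborn agents. A round consists of $1/\rho$ steps. Define
$$\ell=\log\frac1\varepsilon,\qquad h=-q\log q-p\log p,\qquad \Lambda=\frac{\ell}{h},\qquad \Delta=\Big\lfloor\frac\Lambda\rho\Big\rfloor .$$
For $q=1/2$ we have $\Lambda=\log_2(1/\varepsilon)$.

**Assumption 2 (well-connected communities).** There are two communities, each of size $m$, and $m\varepsilon^2\to\infty$. For each of them, the Laplacian $L$ of the weights $[w_{jk}]_{j,k\in\mathcal C}$ satisfies $(1-\kappa)\rho\Pi\preceq L\preceq\rho\Pi$, where $\kappa\ell\to0$.

Since $\operatorname{tr}L\le2$, Assumption 2 gives $\rho=O(1/m)=O(\varepsilon^2)$.

**Example 1.** In [1], edges have weight $l_s$ within communities and $l_d$ between them, and each regular agent has total weight $l^{(s)}$ to stubborn agents. Take
$$\rho=\frac{ml_s}{\alpha},\qquad \varepsilon=\frac{ml_d+l^{(s)}}{ml_s},\qquad\kappa=0 .$$
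Both assumptions hold whenever $m^{-1/2}\ll\varepsilon\ll1$, and then $\rho\sim1/m$.

They also hold, with probability tending to one, for a sampled two-block graph with link probabilities $(\log n)^{c_1}/n$ inside blocks and $(\log n)^{c_2}/n$ between them, where $c_1>c_2\ge1$. Indeed, the scalar and matrix Chernoff bounds [15] allow $\varepsilon=\Theta((\log n)^{c_2-c_1})$ and $\kappa=O((\log n)^{(1-c_1)/2})$.

Let $\bar x_{\mathcal C}(s)$ be the average of $x_j(s)$ over $j\in\mathcal C$. Internal interactions preserve the sum of the states in $\mathcal C$, so
$$\bar x_{\mathcal C}(s+1)-\bar x_{\mathcal C}(s)=\frac q{|\mathcal C|}\sum_{j\in\mathcal C,\,k\notin\mathcal C}w_{jk}\,(x_k(s)-x_j(s)).\tag{1}$$
This increment is at most $\rho\varepsilon$ in absolute value.

**Problem.** Determine the size and the direction of $X_i(t)-x_i(t)$ for most $i\in\mathcal C$, and the mean absolute error
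$$D_{\mathcal C}(t):=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\mathbb E|X_i(t)-x_i(t)| .$$

## III. Main Results

The first result requires no structure inside the communities.

**Theorem 1.** *Suppose that Assumption 1 holds. For every community $\mathcal C$ and every $t\ge\Delta$,*
$$D_{\mathcal C}(t)\ge2\,|\bar x_{\mathcal C}(t)-\bar x_{\mathcal C}(t-\Delta)|-O(\varepsilon\ell^{2/3}).$$

**Remark 1.** The partition in Assumption 1 is arbitrary. Treating all regular agents as one community gives a lower bound in the global consensus regime of [1, Theorem 2(ii)]. In that case $\varepsilon$ measures the influence of the stubborn agents.

Now let Assumption 2 hold, and fix a community $\mathcal C$ and a time $t=t(n)$. For $k\notin\mathcal C$, let $\hat x_k$ be the state of $k$ if $k$ is stubborn, and the expected average of the other community at time $t$ otherwise. The effect of an external contact is described by
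$$\nu=\frac1{m\rho\varepsilon}\sum_{j\in\mathcal C,\,k\notin\mathcal C}w_{jk}\,\delta_{q(\hat x_k-\bar x_{\mathcal C}(t))},\qquad b=\int y\,\nu(dy),\qquad b_*=\int|y|\,\nu(dy).$$
The measure $\nu$ is supported on $[-1,1]$ and has mass at most one. We show below that $b\varepsilon$ is the velocity of $\bar x_{\mathcal C}$ per round, up to $O(\varepsilon^{3/2})$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $pq\rho t-\ell\to\infty$.*

*(i) For every sequence $K\to\infty$, almost all $i\in\mathcal C$ satisfy*
$$|X_i(t)-\bar x_{\mathcal C}(t-\Delta)|\le K\varepsilon\qquad\text{and}\qquad|X_i(t)-x_i(t)+b\varepsilon\Lambda|\le K\varepsilon .$$

*(ii) The mean absolute error satisfies*
$$(2|b|-o(1))\,\varepsilon\Lambda\le D_{\mathcal C}(t)\le(|b|+b_*+o(1))\,\varepsilon\Lambda .$$
*In particular, suppose that $\nu$ is supported on one side of zero, as it is when there are no stubborn agents. Then Theorem 1 holds with equality up to $o(\varepsilon\ell)$.*

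**Remark 2.** If $|b|$ is bounded away from zero, almost all agents lie on the same side of their expected states, and they are much closer to each other than to those states. The expectation is pulled away by the few agents who were recently affected by an external contact.

The theorem also has a positive consequence. By (1) and part (i), almost all actual states are within $(1+o(1))\rho\varepsilon t$ of the initial community average. Up to a constant factor, this is the linear term of the bound that [1, Theorem 2(i)] gives for expected states.

**Example 2.** Let $q=1/2$, with no stubborn agents and with two communities of size $m$ starting at $+1$ and $-1$. Suppose that every agent has external contact probability exactly $\rho\varepsilon$. The expected states are then $\pm(1-\rho\varepsilon)^t$, whatever the internal edges. For $t\ge\Delta$ with $\rho\varepsilon t\to0$, every such network satisfying Assumption 1 has
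$$D_{\mathcal C}(t)\ge(2-o(1))\,\varepsilon\log_2(1/\varepsilon).$$
Complete communities attain this bound if $m\varepsilon^2\to\infty$ and $\rho t/4-\ell\to\infty$. No choice of internal edges makes the same expected trajectory more accurate to first order.

**Example 3 (the expected sign can be wrong).** Take the model of [1], with $q=1/2$ and $m^{-1/2}\ll l_d/l_s\ll1$. Let $m$ stubborn agents hold $+1$ and another $m$ hold $-1$. Each agent of the first community has weight $3l_d/4$ to each of the former and $l_d/4$ to each of the latter. For the second community these weights are exchanged. Start the first community at $-1$ and the second at $+1$.

Here $\varepsilon=2l_d/l_s$. By symmetry, the expected states are $y(t)$ in the first community and $-y(t)$ in the second. Equation (1) gives
$$y(t+1)-y(t)=\rho\varepsilon\Big(\frac18-\frac34y(t)\Big),\qquad y(t)=\frac16-\frac76\Big(1-\frac34\rho\varepsilon\Big)^t .$$
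Let $t_*=\Theta(1/(\rho\varepsilon))$ be the first time at which $y$ is positive, and let $K\to\infty$ with $K=o(\Lambda)$. Consider any sequence of times with
$$t_*\le t\le t_*+\Delta-K/\rho .$$
Then $y(t)>0$, whereas $y(t-\Delta)\le-(K-1)\varepsilon/8$, because $y$ gains at least $\rho\varepsilon/8$ per step before $t_*$. Theorem 2(i), applied with $K/16$, shows that **almost all regular agents have the sign opposite to that of their expected states**. This interval has length $(1-o(1))\,m\log_2(1/\varepsilon)$.

For $t\ge t_*+\Delta+K/\rho$ we have $y(t-\Delta)/\varepsilon\to\infty$, so almost all signs agree again. The example does not contradict [1, Theorem 1], which concerns expectations in an earlier time window. It shows that expected signs cannot in general be transferred to actual states.

We turn to the shape of a cluster. For a finite binary word $v$ with $r$ zeros and $r'$ ones, put $\beta_v=q^rp^{r'}$. The empty word has weight one. With i.i.d. standard exponential variables $\eta_v$, let
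$$\Gamma=\sum_v\beta_v(\eta_v-1).$$
The series converges in $L^2$, since $\sum_v\beta_v^2=1/(2pq)$. Put $h_2=q\log^2q+p\log^2p$, and for $\gamma\in[1/2,1]$ define
$$\chi_\gamma(u)=\mathrm iu\log_2\frac1\gamma+\sum_{j\in\mathbb Z}\gamma2^{-j}\Big(e^{\mathrm iu2^j/\gamma}-1-\frac{\mathrm iu2^j}{\gamma}\,\mathbb I_{[j\le0]}\Big),$$
$$\chi_*(u)=-\frac{\mathrm iuh_2}{2h^2}+\frac1h\int_0^\infty\big(e^{\mathrm iuz}-1-\mathrm iuz\,\mathbb I_{[z\le1]}\big)\frac{dz}{z^2}.$$
The functions $e^{\chi_\gamma}$ are the characteristic functions of the limit laws of the St. Petersburg game [11], [12]. The function $e^{\chi_*}$ is that of a totally skewed 1-stable (Landau) law.

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose that $\nu$ converges weakly to $\nu_\infty$, and put $b_\infty=\int y\,\nu_\infty(dy)$. Assume one of the following.*

*(a) $q=1/2$ and $\varepsilon2^{\lfloor\log_2(1/\varepsilon)\rfloor}\to\gamma$. In this case put $\chi=\chi_\gamma$.*

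*(b) $\log q/\log p$ is irrational. In this case put $\chi=\chi_*$.*

*Then the empirical distribution of $(X_i(t)-\bar x_{\mathcal C}(t-\Delta))/\varepsilon$, $i\in\mathcal C$, converges weakly in probability to the law with characteristic function*
$$\exp\Big(\int\chi(uy)\,\nu_\infty(dy)\Big)\;\mathbb Ee^{-\mathrm iub_\infty\Gamma}.$$

**Remark 3.** If $b_\infty\ne0$, the limit has a density, because $\Gamma$ has an independent exponential summand. Hence no interval of length $o(\varepsilon)$ contains a positive fraction of the community, and the scale $\varepsilon$ in Theorem 2(i) cannot be reduced.

In the model of [1] without stubborn agents, $\nu=\delta_b$. The limit is then the law of $b_\infty(W_\gamma-\Gamma)$, where $W_\gamma$ is a St. Petersburg variable independent of $\Gamma$. For $b_\infty\neq0$ these laws differ for different $\gamma\in(1/2,1]$: the Lévy measures of the $W_\gamma$ differ, and the characteristic function of $\Gamma$ has no zeros. The averaging weight $1/2$ therefore produces no single limiting shape, whereas the weights in (b) do.

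## IV. Proofs

We assume throughout that $n$ is large. Write $\bar V=\mathbb EV(s)$, and let $\bar Q$ be its block on the regular agents. The matrix $\bar Q$ is symmetric, and diagonal dominance gives $0\preceq\bar Q\preceq I$.

### A. Proof of Theorem 1

We construct a rare event that carries almost all of the recent motion of the expected average. Put
$$T=\Big\lfloor\frac{\ell-\ell^{2/3}}{h\rho}\Big\rfloor,\qquad\tau=\varepsilon\ell^2 .$$
Fix $i\in\mathcal C$ and let $D_i=\mathbb E|X_i(t)-x_i(t)|$. For $t-T\le s\le t$, let $\pi_s$ be row $i$ of $V(t-1)\cdots V(s)$, the empty product being $I$. Let $\mathcal F_s$ be generated by the edges drawn at steps $s,\dots,t-1$. Since $X_i(t)=\pi_sX(s)$,
$$Z_s:=\mathbb E\{X_i(t)\mid\mathcal F_s\}=\pi_sx(s).$$

*Step 1: most of $\pi_s$ lies in large entries inside $\mathcal C$.* Run a walk backward in time from $\xi_t=i$, drawing $\xi_s$ from row $\xi_{s+1}$ of $V(s)$. Given the edges, $\xi_s$ has law $\pi_s$. Moreover $\pi_s(\xi_s)\ge e^{-S}$, where
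$$S=-\sum_{r=t-T}^{t-1}\log V(r)_{\xi_{r+1},\xi_r}.$$

A summand of $S$ is zero unless the current position is a regular endpoint of the selected edge. Given the walk so far, this has probability at most $\rho(1+\varepsilon)$. In that case the summand equals $-\log q$ with probability $q$ and $-\log p$ with probability $p$. Hence $S$ is stochastically dominated by an i.i.d. sum with mean at most $(1+\varepsilon)(\ell-\ell^{2/3})$ and variance $O(\ell)$.

Since $\log(1/\tau)=\ell-2\log\ell$, Chebyshev's inequality gives
$$\mathbb E\sum_j\pi_s(j)\,\mathbb I_{[\pi_s(j)<\tau]}\le\mathbb P\{S>\log(1/\tau)\}=O(\ell^{-1/3}).\tag{2}$$
The walk leaves $\mathcal C$ with probability at most $\rho\varepsilon$ per step, so
$$\mathbb E\sum_{k\notin\mathcal C}\pi_s(k)=O(\varepsilon\ell).\tag{3}$$

*Step 2: the rare event.* For $t-T\le s<t$, let $H_s$ be the event that the edge at step $s$ is $\{j,k\}$ with $j\in\mathcal C$, $k\notin\mathcal C$ and $\pi_{s+1}(j)\ge\tau$. At most $1/\tau$ entries of $\pi_{s+1}$ reach $\tau$. Therefore, with $H=\bigcup_sH_s$,
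$$\mathbb P\{H_s\mid\mathcal F_{s+1}\}\le\rho/\ell^2,\qquad\mathbb P\{H\}=O(1/\ell).\tag{4}$$
The events $H_s^*=H_s\setminus\bigcup_{r>s}H_r\in\mathcal F_s$ partition $H$. Thus
$$\mathbb E\{(X_i(t)-x_i(t))\mathbb I_H\}=\sum_s\mathbb E\{(Z_s-x_i(t))\mathbb I_{H_s^*}\}.\tag{5}$$

Decompose
$$Z_s-x_i(t)=[Z_{s+1}-x_i(t)]-\pi_{s+1}[x(s+1)-x(s)]+\pi_{s+1}(V(s)-I)x(s).$$
By Jensen's inequality, $\mathbb E|Z_{s+1}-x_i(t)|\le D_i$. So by (4), the first term contributes $O(D_i/\ell)$ to (5) in total. The second term is $O(\rho)=O(\varepsilon)$, so it contributes $O(\varepsilon)$ in total.

The contribution of the third term at step $s$ equals
$$q\sum_{j\in\mathcal C,\,k\notin\mathcal C}w_{jk}(x_k(s)-x_j(s))\,\mathbb E\Big\{\mathbb I_{[\text{no }H_r,\ r>s]}\,\mathbb I_{[\pi_{s+1}(j)\ge\tau]}\big(\pi_{s+1}(j)-\pi_{s+1}(k)\mathbb I_{[k\text{ regular}]}\big)\Big\}.$$
Every regular agent has external contact probability at most $\rho\varepsilon$. Hence, by (2)–(4), replacing the expectation by $\mathbb E\pi_{s+1}(j)$ changes this expression by $O(\rho\varepsilon\ell^{-1/3})$.

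*Step 3: averaging over $i$.* For $j\in\mathcal C$ and $r\le T$, symmetry of $\bar Q$ and (3) give
$$\sum_{i\in\mathcal C}[\bar V^r]_{ij}=\sum_{i\in\mathcal C}[\bar V^r]_{ji}=1-O(\varepsilon\ell).$$
By (1), the average over $i\in\mathcal C$ of the third contribution at step $s$ is therefore
$$\bar x_{\mathcal C}(s+1)-\bar x_{\mathcal C}(s)+O(\rho\varepsilon\ell^{-1/3}).$$

The variable $X_i(t)-x_i(t)$ has mean zero. So $\mathbb I_H$ may be replaced by $\mathbb I_H-1/2$ on the left of (5), and that side is at most $D_i/2$ in absolute value. Summing over $s$ yields
$$|\bar x_{\mathcal C}(t)-\bar x_{\mathcal C}(t-T)|\le\Big(\frac12+O(1/\ell)\Big)D_{\mathcal C}(t)+O(\varepsilon\ell^{2/3}).$$
By (1), the left side is $O(\varepsilon\ell)$, and it changes by $O(\varepsilon\ell^{2/3})$ when $T$ is replaced by $\Delta$. The theorem follows. ∎

### B. Moment Estimates

From now on the hypotheses of Theorem 2 are in force. Let $X_{\mathcal C}$ and $x_{\mathcal C}$ be the restrictions of $X$ and $x$ to $\mathcal C$, and let $M(s)$ be the average of $X_{\mathcal C}(s)$.

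**Lemma 1.** *For either community and all $s$,*
$$\begin{aligned}
m^{-1}\mathbb E\|\Pi X_{\mathcal C}(s)\|^2&\le e^{-2pq(1-\kappa)\rho s}+O(\varepsilon),\\
m^{-1/2}\|\Pi x_{\mathcal C}(s)\|&\le e^{-q(1-\kappa)\rho s}+O(\varepsilon),\\
\operatorname{Var}M(s)&\le2/m .
\end{aligned}$$

*Proof.* An internal interaction $\{j,k\}$ lowers $\|\Pi X_{\mathcal C}\|^2$ by $2pq(X_j-X_k)^2$. The conditional expected decrease is thus at least $2pq(1-\kappa)\rho\|\Pi X_{\mathcal C}\|^2$. An external contact has probability at most $m\rho\varepsilon$ and changes this quantity by $O(1)$. Iterating gives the first bound.

The second bound follows by iterating $x_{\mathcal C}(s+1)=(I-qL)x_{\mathcal C}(s)+\mathbf r(s)$, where $\|\mathbf r(s)\|_\infty\le\rho\varepsilon$.

For the third, put $u_r=\bar Q^r\mathbf 1_{\mathcal C}/m$, extended by zero to the stubborn agents. Reveal the edges in chronological order. The increment of the Doob martingale of $M(s)$ at step $s-1-r$ has variance at most
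$$4q^2\sum_{\{j,k\}}w_{jk}(u_r(j)-u_r(k))^2=4q\,u_r^T(I-\bar Q)u_r .$$
Since $\sum_r\lambda^{2r}(1-\lambda)\le1$ for $\lambda\in[0,1]$, these variances sum to at most $4q\|u_0\|^2\le2/m$. ∎

Redefine the window length as follows:
$$\omega_0=\min\{pq\rho t-\ell,\ \ell\}\to\infty,\qquad T=\Big\lfloor\frac{\ell+\omega_0}{2pq\rho}\Big\rfloor,\qquad s_0=t-T .$$
Then $\rho T=O(\ell)$ and $2pq\rho s_0\ge\ell$. Also $T\ge\Delta$, because $h\ge2pq$. For $s_0\le s\le t$, put
$$c_s=\bar x_{\mathcal C}(t)-\rho\varepsilon b\,(t-s).$$

By (1), both expected averages move by $O(\varepsilon\ell)$ during this window. Lemma 1, together with $\kappa\ell\to0$ and $1/m=O(\varepsilon^2)$, then gives
$$\frac1m\sum_{j\in\mathcal C}\mathbb E(X_j(s)-c_s)^2=O(\varepsilon).\tag{6}$$
The same bound holds for the other community around its expected average at time $t$. By Assumption 1 and the Cauchy–Schwarz inequality,
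$$\frac1m\sum_{j\in\mathcal C,\,k\notin\mathcal C}w_{jk}\,\mathbb E\big\{|X_j(s)-c_s|+|X_k(s)-\hat x_k|+|c_s-\bar x_{\mathcal C}(t)|\big\}=O(\rho\varepsilon^{3/2}).\tag{7}$$
Hence the increment (1) equals $\rho\varepsilon b+O(\rho\varepsilon^{3/2})$ throughout the window. Consequently
$$\bar x_{\mathcal C}(s)=c_s+O(\varepsilon^{3/2}\ell),\qquad\bar x_{\mathcal C}(t-\Delta)=\bar x_{\mathcal C}(t)-b\varepsilon\Lambda+o(\varepsilon).\tag{8}$$

### C. Comparison with a Sum over a Tree

Let $U=\sum_v\beta_v\delta_{-\log\beta_v}$. This is the renewal measure of a walk whose steps are $-\log q$ with probability $q$ and $-\log p$ with probability $p$. The steps have mean $h$, are bounded, and are bounded away from zero. Therefore $U([z,z+1])=O(1)$, and Wald's identity gives $U([0,z))=z/h+O(1)$ for $z\ge0$. Summing over unit intervals, we obtain for every $z>0$
$$\sum_{\beta_v>\varepsilon}\beta_v=\Lambda+O(1),\qquad\sum_{\beta_v\le z}\beta_v^2=O(z),\qquad\#\{v:\beta_v>z\}=O(1/z).\tag{9}$$

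Let $J_v$ be i.i.d. compound Poisson variables with Lévy measure $\varepsilon\nu$, independent of the $\eta_v$. Define
$$Y=\sum_v\beta_v(J_v-\varepsilon b\,\eta_v),\qquad\Phi(\theta)=\mathbb Ee^{\mathrm i\theta Y}.$$
The summands are independent and centered, and $\mathbb EY^2=O(\varepsilon)$. We compare $\Phi$ with the empirical characteristic function
$$F_s(\theta)=\frac1m\sum_{j\in\mathcal C}e^{\mathrm i\theta(X_j(s)-c_s)}.$$

**Lemma 2.** *There is a sequence $\delta_n\to0$ such that, for all $|\theta|\le\varepsilon^{-2}$,*
$$\mathbb E|F_t(\theta)-\Phi(\theta)|\le\delta_n(\varepsilon|\theta|+\varepsilon^2\theta^2).$$

*Proof. Step 1: the equation for $\Phi$.* Put $\psi(\theta)=\int(e^{\mathrm i\theta y}-1)\nu(dy)$, so that $|\psi(\theta)|\le\min\{2,|\theta|\}$. Then
$$\Phi(\theta)=\prod_v\phi(\beta_v\theta),\qquad\phi(\theta)=\frac{e^{\varepsilon\psi(\theta)}}{1+\mathrm i\varepsilon b\theta}.$$
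We have $1-|\phi(\theta)|\le2\varepsilon\min\{1,\theta^2\}+\varepsilon^2\theta^2$. By (9), $1-|\Phi(\theta)|=O(\varepsilon|\theta|+\varepsilon^2\theta^2)$. The left side is at most one, so
$$1-|\Phi(\theta)|=O(\varepsilon|\theta|).\tag{10}$$

Splitting the tree at its root gives
$$(1+\mathrm i\varepsilon b\theta)\Phi(\theta)=e^{\varepsilon\psi(\theta)}\Phi(q\theta)\Phi(p\theta).$$
Since $|\Phi(q\theta)\Phi(p\theta)-1|\le|\theta|\,\mathbb E|Y|=O(\sqrt\varepsilon|\theta|)$, the right side equals
$$\Phi(q\theta)\Phi(p\theta)+\varepsilon\psi(\theta)+O(\varepsilon^{3/2}|\theta|).$$
Also $e^{\mathrm i\theta\rho\varepsilon b}=1+\mathrm i\theta\rho\varepsilon b+O(\rho\varepsilon^2|\theta|)$, because $|\theta|\le\varepsilon^{-2}$ and $\rho=O(\varepsilon^2)$. Combining these facts,
$$e^{\mathrm i\theta\rho\varepsilon b}\Phi(\theta)=(1-\rho)\Phi(\theta)+\rho\,\Phi(q\theta)\Phi(p\theta)+\rho\varepsilon\psi(\theta)+O(\rho\varepsilon^{3/2}|\theta|).\tag{11}$$

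*Step 2: the equation for $F_s$.* Write
$$e^{\mathrm i\theta\rho\varepsilon b}F_{s+1}(\theta)=F_s(\theta)+I_s,$$
so that $I_s$ is the change caused by step $s$ when $c_s$ is held fixed. For $j\in\mathcal C$ put $f_j=e^{\mathrm iq\theta(X_j(s)-c_s)}$ and $g_j=e^{\mathrm ip\theta(X_j(s)-c_s)}$.

An internal edge $\{j,k\}$ gives $I_s=-(f_j-f_k)(g_j-g_k)/m$. Internal edges therefore contribute $-f^TLg/m$ to the conditional mean of $I_s$. By Assumption 2 this equals
$$\rho\,[F_s(q\theta)F_s(p\theta)-F_s(\theta)]$$
up to an error of modulus at most
$$\frac{\kappa\rho}m\|\Pi f\|\,\|\Pi g\|\le\kappa\rho\,\big[(1-|F_s(q\theta)|)+(1-|F_s(p\theta)|)\big].\tag{12}$$
Here we used $\|\Pi f\|^2/m=1-|F_s(q\theta)|^2$ and the analogous identity for $g$.

An edge $\{j,k\}$ with $j\in\mathcal C$ and $k\notin\mathcal C$ gives
$$I_s=\frac1m\big(e^{\mathrm i\theta(pX_j+qX_k-c_s)}-e^{\mathrm i\theta(X_j-c_s)}\big).$$
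By (7), these edges contribute $\rho\varepsilon\psi(\theta)$ to the conditional mean, up to an error with $L^1$ norm $O(\rho\varepsilon^{3/2}|\theta|)$.

In both cases $|I_s|\le|\theta||X_j-X_k|/m$. Hence (6), the bound $L\preceq\rho\Pi$, and Assumption 1 give
$$\mathbb E|I_s|^2=O(\theta^2\rho\varepsilon/m).\tag{13}$$

*Step 3: propagation of the error.* Put $d_s(\theta)=\mathbb E|F_s(\theta)-\Phi(\theta)|$. Subtracting (11) from the equation for $F_s$ gives
$$e^{\mathrm i\theta\rho\varepsilon b}(F_{s+1}-\Phi)(\theta)=(1-\rho)(F_s-\Phi)(\theta)+\rho R_s+N_s .$$
Here $N_s$ is $I_s$ minus its conditional mean. By (10) and (12), the remainder satisfies
$$\mathbb E|R_s|\le(1+\kappa)\,[d_s(q\theta)+d_s(p\theta)]+O\big((\kappa+\sqrt\varepsilon)\varepsilon|\theta|\big).$$

Iterate this identity from $s_0$. The $N_s$ are orthogonal, so by (13) their weighted sum has $L^2$ norm $O(|\theta|\sqrt{\varepsilon/m})=O(\varepsilon^{3/2}|\theta|)$. Thus, for some $\zeta=O((\kappa+\sqrt\varepsilon)\varepsilon)$,
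$$d_s(\theta)\le(1-\rho)^{s-s_0}d_{s_0}(\theta)+(1+\kappa)\sum_{r=s_0}^{s-1}\rho(1-\rho)^{s-1-r}[d_r(q\theta)+d_r(p\theta)]+\zeta|\theta|.\tag{14}$$

Expand $F_{s_0}$ and $\Phi$ at zero. By (6), (8) and the variance bound in Lemma 1,
$$d_{s_0}(\theta)\le A|\theta|+B\theta^2,\qquad A=O(m^{-1/2}+\varepsilon^{3/2}\ell),\qquad B=O(\varepsilon).$$
Since $q+p=1$ and $q^2+p^2=1-2pq$, induction in (14) gives $d_s(\theta)\le A_s|\theta|+B_s\theta^2$, where
$$\begin{aligned}
A_{s_0}&=A+\zeta,& A_{s+1}&=(1+\kappa\rho)A_s+\rho\zeta,\\
B_{s_0}&=B,& B_{s+1}&=[1-\rho+\rho(1+\kappa)(1-2pq)]B_s .
\end{aligned}$$
Now use $\rho T=O(\ell)$, $\kappa\ell\to0$ and $m\varepsilon^2\to\infty$ to conclude that
$$A_t\le e^{\kappa\rho T}(A+\zeta+\rho T\zeta)=o(\varepsilon),\qquad B_t\le Be^{-(2pq-\kappa)\rho T}=O(\varepsilon^2e^{-\omega_0})=o(\varepsilon^2).\qquad∎$$

### D. Proof of Theorem 2

Let $\mu_n$ be the empirical distribution of $(X_i(t)-\bar x_{\mathcal C}(t-\Delta))/\varepsilon$, $i\in\mathcal C$. Apply Lemma 2 with $\theta=u/\varepsilon$, and use (8). The characteristic function of $\mu_n$ then differs from that of $Y/\varepsilon+b\Lambda$ by $o(1)$ in $L^1$, uniformly for bounded $u$. The latter function is
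$$\exp\Big(\int\chi^\varepsilon(uy)\,\nu(dy)\Big)\,\mathbb Ee^{-\mathrm iub\Gamma},\tag{15}$$
where
$$\chi^\varepsilon(u)=\mathrm iu\Lambda+\varepsilon\sum_v\Big(e^{\mathrm iu\beta_v/\varepsilon}-1-\frac{\mathrm iu\beta_v}\varepsilon\Big).$$
With $k_u(z)=e^{-z}(e^{\mathrm iue^z}-1-\mathrm iue^z\mathbb I_{[z\le0]})$, this can be rewritten as
$$\chi^\varepsilon(u)=\mathrm iu\big(\Lambda-U([0,\ell))\big)+\int k_u(\ell-z)\,U(dz).\tag{16}$$

For $|u|\le1$ we have $|k_u(z)|\le2|u|^{1/2}e^{-|z|/2}$. The bounds on $U$ then give $\chi^\varepsilon(u)=O(|u|^{1/2})$. So the functions (15) are equicontinuous at zero, and the measures $\mathbb E\mu_n$ are tight. This proves the first inequality in (i).

Since $pq\rho t\ge\ell$, Lemma 1 also gives
$$\frac1m\sum_{i\in\mathcal C}|x_i(t)-\bar x_{\mathcal C}(t)|=O(\varepsilon).\tag{17}$$
The second inequality in (i) follows from the first (with $K/3$), from (8), and from Markov's inequality applied to (17).

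The lower bound in (ii) is Theorem 1 combined with (8). For the upper bound, the identity $|z|=\frac2\pi\int_0^\infty(1-\cos\theta z)\theta^{-2}d\theta$ gives
$$\frac1m\sum_{i\in\mathcal C}\mathbb E|X_i(t)-\bar x_{\mathcal C}(t)|-\mathbb E|Y|=\frac2\pi\int_0^\infty\operatorname{Re}\big(\Phi(\theta)-\mathbb EF_t(\theta)\big)\frac{d\theta}{\theta^2}.$$
We split the integral into three ranges.

- On $(0,1)$ it is $O(\varepsilon)$, by (6) and $\mathbb EY^2=O(\varepsilon)$.
- On $(1,1/\varepsilon)$ it is $O(\delta_n\varepsilon\ell)$, by Lemma 2.
- On $(1/\varepsilon,\infty)$ it is $O(\varepsilon)$, since the numerator is bounded.

Together with (17), this shows that $D_{\mathcal C}(t)=\mathbb E|Y|+o(\varepsilon\ell)$.

Finally, bound the terms of $Y$ with $\beta_v>\varepsilon$ in $L^1$, using $\mathbb E|J_v|\le\varepsilon b_*$, and bound the sum of the other terms in $L^2$. By (9),
$$\mathbb E|Y|\le\varepsilon(b_*+|b|)\sum_{\beta_v>\varepsilon}\beta_v+\Big(2\varepsilon\sum_{\beta_v\le\varepsilon}\beta_v^2\Big)^{1/2}=(b_*+|b|)\varepsilon\Lambda+O(\varepsilon).$$
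If $\nu$ is supported on one side of zero, then $b_*=|b|$ and the two bounds in (ii) agree. ∎

### E. Proof of Theorem 3

Suppose that the characteristic functions of random probability measures converge in probability, at each point, to a fixed characteristic function. Then the measures converge weakly in probability. By (15) and the weak convergence of $\nu$ on $[-1,1]$, it therefore suffices to show that $\chi^\varepsilon\to\chi$ uniformly on bounded sets.

In case (a), put $r=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\gamma_n=\varepsilon2^r$. For each integer $j\le r$, there are $2^{r-j}$ words of length $r-j$, and each has $\beta_v/\varepsilon=2^j/\gamma_n$. Therefore
$$\chi^\varepsilon(u)=\mathrm iu\Big(r+\log_2\frac1{\gamma_n}\Big)+\sum_{j\le r}\gamma_n2^{-j}\Big(e^{\mathrm iu2^j/\gamma_n}-1-\frac{\mathrm iu2^j}{\gamma_n}\Big).$$
The linear terms with $1\le j\le r$ cancel $\mathrm iur$. The terms of $\chi_{\gamma_n}$ with $j>r$ sum to $O(\varepsilon)$. Hence $\chi^\varepsilon=\chi_{\gamma_n}+O(\varepsilon)$ uniformly in $u$. The claim follows because $\chi_\gamma(u)$ is jointly continuous in $(\gamma,u)$.

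In case (b), the step distribution of $U$ is nonarithmetic, with mean $h$ and second moment $h_2$. The renewal theorems [16, Chapter XI] state that, as $\ell\to\infty$,
$$U([\ell+z,\ell+z'))\to\frac{z'-z}h\quad(z<z'),\qquad U([0,\ell))-\frac\ell h\to\frac{h_2}{2h^2}.$$
The function $k_u$ is continuous except at zero and decays exponentially in both directions. Since $U$ is uniformly bounded on unit intervals, the integral in (16) converges to $h^{-1}\int_{\mathbb R}k_u(z)\,dz$. Changing the variable to $e^z$ shows that $\chi^\varepsilon(u)\to\chi_*(u)$ for every $u$. These functions are exponents of infinitely divisible laws and the limit is continuous, so the convergence is uniform on bounded sets. ∎
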